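# The Limits of Alignment on Learning Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a learning platform can gain by coordinating the data they supply. Zhu, Zrnic and Mendler-Dünner bound this gain in terms of the *alignment* between the learner's loss and the users' utility, assuming that the equilibrium utility is strongly concave. We determine exactly which utilities admit such a bound across all sets of user strategies. Our result covers linear regression, logistic regression, and other smooth learners whose parameters do not decouple. Alignment bounds the benefit of coordination if and only if the game has common interests, or is zero-sum up to a term that vanishes on average after training. For every other utility, there is a game with two actions in which alignment is zero and coordination strictly helps. We also prove converses to the known conditions under which coordination is useless and utility is monotone in collective size. Finally, we find the exact worst-case benefit that alignment can miss, as a function of the condition number of the loss. At condition number $3+2\sqrt2$, it can miss the entire available gain.

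## 1 Introduction

A platform that trains on its users' data gives those users some control over its next model. One loan applicant can only adapt to the current scoring rule, but a large group of applicants can change it. Organizing such a group takes effort, so its members would like to know what coordination is worth.

Zhu, Zrnic and Mendler-Dünner (2025) formalize this question. They define the *benefit of coordination* $\mathrm B$ as the utility of the best collective strategy minus the utility at the selfish equilibrium. They also introduce an *alignment* term $\Phi$, an inner product of the gradients of the utility $u$ and the loss $\ell$. Their main bound is $\mathrm B\le\Phi^2/(2\gamma)$. It assumes that the users' utility after retraining is $\gamma$-strongly concave in their strategy.

This assumption is hard to check, because it involves the learner's response. It also fails in their simulations, where alignment nevertheless bounds $\mathrm B$. One might therefore hope to drop it, perhaps at the price of a weaker function of $\Phi$. We show that this is possible only for a narrow, explicit family of utilities.

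### 1.1 Our contributions

We fix the loss and the utility and let the *environment* vary. An environment specifies which data modifications are available and what they cost. Our main result is a dichotomy.

**Theorem 1 (Informal).** *Suppose the learner's problem does not split into independent subproblems. If*
$$u(z,\theta)=c\,\ell(z,\theta)+a(z)+\lambda(\theta)^\top\nabla_\theta\ell(z,\theta),\qquad\text{with } c\ge0\text{ or }\lambda\equiv0,$$
*then $\mathrm B\le|\Phi|$ in every environment. For every other smooth utility, some environment with two actions has $\Phi=0$ and $\mathrm B>0$.*

The last term averages to zero whenever the model has been trained on the current data. Thus, from the collective's point of view, alignment gives a general guarantee only in zero-sum and common-interest games. Outside this family, no bound $\mathrm B\le F(\Phi)$ with $F(0)=0$ holds, even if $F$ may depend on $u$ and $\ell$. Inside it, the bound $|\Phi|$ is tight unless coordination is always useless.

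Zhu et al. also show that if $u$ is a multiple of $\ell$, then $\mathrm B=0$ and members' utility is monotone in the size of the collective. We prove that, up to adding a function of $z$, no other utility has either property in all environments.

We then measure how much alignment can miss. For utilities that are strongly concave in the model, there is an elementary bound $\mathrm B\le G$ that ignores the learner's response.

**Theorem 2 (Informal).** *If the loss has condition number $\kappa$, then $\mathrm B\le\kappa|\Phi|+\omega(\kappa)G$, where*
$$\omega(\kappa)=\begin{cases}16\kappa(\kappa-1)^2/(\kappa+1)^4,&1\le\kappa\le3+2\sqrt2,\\ 1,&\kappa\ge3+2\sqrt2.\end{cases}\tag{1}$$
*The coefficient $\omega(\kappa)$ is optimal for every $\kappa$, already for ridge regression with two features.*

For instance, $\omega(3)=3/4$.

### 1.2 Background and related work

The framework of Zhu et al. (2025) connects strategic classification (Hardt et al., 2016) and performative prediction (Perdomo et al., 2020) with algorithmic collective action (Hardt et al., 2023). Other work on collective action studies statistical guarantees (Gauthier et al., 2025) and multiple collectives (Battiloro et al., 2026). The results closest to ours are Proposition 4, Theorem 5 and Proposition 6 of Zhu et al. We know of no earlier characterization of the utilities for which the resulting guarantees hold across environments.

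Up to sign, $\Phi$ is the influence-function estimate of the effect of retraining on the collective's data. Koh et al. (2019) show that, for a suitably chosen test point, a group can have zero influence although the Newton approximation of its effect is large. Basu et al. (2020) derive second-order corrections, and Rubinstein and Hopkins (2025) analyze the errors of influence and Newton approximations. The mechanism we use, that changing the data also changes the Hessian, is known from this literature. In our problem the utility is given rather than chosen, and the starting distribution must be the unique selfish equilibrium. We identify all utilities for which a counterexample exists.

One step of our proof adapts Osband's principle from property elicitation, together with the use of Hessian symmetry to restrict scoring functions (Osband, 1985; Fissler and Ziegel, 2016). Theorem 2 uses the Kantorovich inequality. The number $3+2\sqrt2$ is the classical threshold at which a product of two positive definite matrices can turn a vector through a right angle (Strang, 1962).

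## 2 Setup

The data space $\mathcal Z$ is finite and models lie in $\mathbb R^d$, with $d\ge2$. On an infinite data space, our negative results can be applied to finite subsets. The loss $\ell(z,\theta)$ and the utility $u(z,\theta)$ are smooth in $\theta$, and $\nabla$ always acts on $\theta$. For a signed measure $\nu$ on $\mathcal Z$, write
$$\ell_\nu(\theta)=\sum_z\nu_z\,\ell(z,\theta),\qquad u_\nu(\theta)=\sum_z\nu_z\,u(z,\theta).$$

**Learning platform.** Given a distribution $\mathcal D$, the learner deploys a global minimizer $\mathcal A(\mathcal D)$ of $\ell_{\mathcal D}$. Distributions range over a nonempty, open, convex subset $\mathcal P$ of the interior of the probability simplex. We put $\Theta=\mathcal A(\mathcal P)$.

**Assumption 1 (Regularity).** The map $\mathcal A$ is continuous on $\mathcal P$, and $\nabla^2\ell_{\mathcal D}(\mathcal A(\mathcal D))\succ0$ for all $\mathcal D\in\mathcal P$.

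**Assumption 2 (Coupled parameters).** For every $\theta\in\Theta$, the gradients $\nabla\ell(z,\theta)$ span $\mathbb R^d$. Moreover, there is no decomposition $\mathbb R^d=V\oplus V'$ into nonzero subspaces such that $v^\top\nabla^2\ell_{\mathcal D}(\theta)v'=0$ for all $v\in V$, $v'\in V'$ and $\mathcal D\in\mathcal A^{-1}(\theta)$.

For standard learners this is a mild condition on the features. Say that $\mathcal X\subset\mathbb R^d$ *splits* if it lies in the union of two complementary proper subspaces. A set containing $d+1$ vectors, any $d$ of which are independent, does not split.

**Proposition 3.** *Let $\ell$ be the least-squares or logistic loss of a linear model on $\mathcal Z=\mathcal X\times\mathcal Y$, with $|\mathcal Y|\ge2$. Let $\mathcal P$ consist of all distributions with full support. If $\mathcal X$ does not split, Assumptions 1 and 2 hold. The same is true with a ridge penalty if $0\in\mathcal X$.*

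**Strategic agents.** An *environment* is a set of strategies $\eta$. Each induces a distribution $\mathcal D_\eta\in\mathcal P$ and has a cost $k(\eta)\in\mathbb R$. The payoff against a fixed model and the payoff after retraining are
$$\pi(\eta,\theta)=u_{\mathcal D_\eta}(\theta)-k(\eta),\qquad U(\eta)=\pi\big(\eta,\mathcal A(\mathcal D_\eta)\big).$$
Zhu et al. include manipulation costs in $u$. We list them separately so that they can vary with the environment. Adding a constant to all costs changes nothing below.

**Benefit of coordination.** A *selfish equilibrium* is a strategy $\eta^*$ that maximizes $\pi(\cdot,\theta^*)$, where $\theta^*=\mathcal A(\mathcal D_{\eta^*})$. We consider only environments that have exactly one selfish equilibrium and in which $U$ has a maximizer $\eta^\sharp$. Write $\mathcal D^*$ and $\mathcal D^\sharp$ for the two induced distributions, and $\theta^\sharp=\mathcal A(\mathcal D^\sharp)$. Following Zhu et al., define
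$$\mathrm B=U(\eta^\sharp)-U(\eta^*),\qquad \Phi=\nabla u_{\mathcal D^*}(\theta^*)^\top\big[\nabla^2\ell_{\mathcal D^*}(\theta^*)\big]^{-1}\nabla\ell_{\mathcal D^\sharp}(\theta^*).$$

**Simple environments.** In our counterexamples, users choose between two possibly randomized actions, and $\eta\in[0,1]$ is the fraction choosing the second. Thus $\mathcal D_\eta$ and $k(\eta)$ are affine in $\eta$. We call such an environment *simple* if the first action is strictly better against every model $\mathcal A(\mathcal D_\eta)$.

Simple environments satisfy the linearity assumption of Zhu et al., and their unique equilibrium is $\eta^*=0$. The selfish response is constant on all models the learner can produce, so retraining converges in at most two steps.

## 3 When alignment bounds the benefit

**Definition 1.** The utility is *proportional* if $u=c\,\ell+a(z)$ on $\mathcal Z\times\Theta$, for some $c\in\mathbb R$ and some function $a$. It is *essentially zero-sum* if, for some $c\ge0$, some $a$ and some smooth $\lambda:\Theta\to\mathbb R^d$,
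$$u(z,\theta)=c\,\ell(z,\theta)+a(z)+\lambda(\theta)^\top\nabla\ell(z,\theta)\qquad\text{on }\mathcal Z\times\Theta.\tag{2}$$

**Theorem 4 (Dichotomy).** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) The utility is proportional or essentially zero-sum.*

*(b) $\mathrm B\le|\Phi|$ in every environment.*

*(c) No simple environment has $\Phi=0$ and $\mathrm B>0$.*

*Moreover, for an essentially zero-sum utility, every environment satisfies*
$$\mathrm B=-\Phi-c\big[\ell_{\mathcal D^\sharp}(\theta^*)-\ell_{\mathcal D^\sharp}(\theta^\sharp)\big]-\big[\pi(\eta^*,\theta^*)-\pi(\eta^\sharp,\theta^*)\big].\tag{3}$$

Both brackets in (3) are nonnegative. The first is the loss that the learner recovers by retraining. The second is the payoff that users give up by leaving their best response. The identity needs no linearity or concavity of the strategy set.

The main work is to show that (c) implies (a). A collective can move the data in directions that leave the trained model fixed but alter the learner's Hessian. Such moves do not affect $\Phi$, yet they change how the learner responds to other moves. We show that users can profit from this unless the utility gradient changes along with the Hessian in one specific way. Assumption 2 then forces the form (2). All proofs are in Appendix A.

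The theorem also identifies when concavity of the equilibrium utility can hold on a full-dimensional set of distributions.

**Corollary 1.** *Under Assumptions 1 and 2, the function $J(\mathcal D)=u_{\mathcal D}(\mathcal A(\mathcal D))$ is concave on $\mathcal P$ if and only if $u$ is essentially zero-sum. It is never strictly concave on $\mathcal P$.*

These results do not contradict Theorem 5 of Zhu et al., which assumes strong concavity on one given strategy set. They show that, outside the family in (a), some hypothesis on the environment is unavoidable.

## 4 When coordination is useless

The next result is a converse to Proposition 4 of Zhu et al. It also shows that the bound in Theorem 4(b) is tight.

**Theorem 5 (Zero benefit).** *Under Assumptions 1 and 2, $\mathrm B=0$ in every environment if and only if $u$ is proportional. For every other utility, there is a sequence of simple environments with*
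$$\Phi\ne0,\qquad\Phi\to0,\qquad\mathrm B/|\Phi|\to1.$$

In particular, a quadratic bound $\mathrm B\le C\Phi^2$, with $C$ independent of the environment, holds only when $\mathrm B$ is always zero.

The same class determines whether collective size has a predictable effect. Suppose a fraction $\alpha$ of users follows a fixed, possibly randomized strategy with distribution $\mathcal D_h$. The others keep the base distribution $\mathcal D_0$. Members then receive
$$U_\alpha=u_{\mathcal D_h}\big(\mathcal A(\alpha\mathcal D_h+(1-\alpha)\mathcal D_0)\big).$$

**Proposition 6 (Any size can be optimal).** *Let Assumptions 1 and 2 hold. If $u$ is proportional, then $U_\alpha$ is monotone for all $\mathcal D_0,\mathcal D_h\in\mathcal P$. Otherwise, for every $\alpha_0\in(0,1)$, there are $\mathcal D_0,\mathcal D_h\in\mathcal P$ for which $U_\alpha$ is strictly concave and maximized at $\alpha_0$.*

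## 5 How much alignment can miss

The counterexamples behind Theorem 4 are local, so their benefit may be small. We now determine how large the benefit can be at zero alignment. In this section $\mathcal Z$ is any subset of a Euclidean space, $\mathcal P$ consists of all finitely supported distributions, and Assumptions 1 and 2 are not needed.

**Assumption 3.** The loss satisfies $\gamma I\preceq\nabla^2\ell\preceq\kappa\gamma I$ for some $\gamma>0$. The utility is $m$-strongly concave in $\theta$, and $\nabla u$ is $\beta$-Lipschitz in $z$. There are best responses $\eta(\theta)\in\arg\max_\eta\pi(\eta,\theta)$, with $\eta(\theta^*)=\eta^*$, such that $\theta\mapsto\mathcal D_{\eta(\theta)}$ is $\epsilon$-Lipschitz in the Wasserstein-1 distance. Finally, $\epsilon\beta<m$.

None of these conditions concerns the shape of $U$. Put
$$G=\frac{\|\nabla u_{\mathcal D^*}(\theta^*)\|^2}{2(m-\epsilon\beta)}.$$
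For the utility $u=-\|\theta-\theta_{\rm target}\|^2$, this equals $\|\theta^*-\theta_{\rm target}\|^2$, the whole gain from reaching the target.

**Theorem 7 (Sharp bound).** *Under Assumption 3, with $\omega$ as in (1),*
$$\mathrm B\le\min\big\{G,\ \kappa|\Phi|+\omega(\kappa)G\big\}.$$
*Conversely, let $\kappa>1$ and $\delta>0$. There is a simple environment for ridge regression in $\mathbb R^2$, with a utility $-\|\theta-\theta_{\rm target}\|^2$, that satisfies Assumption 3 with $\epsilon=0$ and has*
$$G=1,\qquad\Phi=0,\qquad\mathrm B\ge\omega(\kappa)-\delta.$$

At $\kappa=1$, alignment alone bounds the benefit. Once $\kappa\ge3+2\sqrt2\approx5.83$, a collective with zero alignment may reach its target exactly, at arbitrarily small cost. The construction, given in Appendix B, uses two data points and deterministic actions.

## 6 Examples

Differentiating (2) gives a useful test. If $u$ satisfies Theorem 4(a), then
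$$\nabla u_\xi(\theta)=\nabla^2\ell_\xi(\theta)\,\lambda(\theta)\qquad\text{for every signed measure }\xi\text{ with }\nabla\ell_\xi(\theta)=0.\tag{4}$$

**Preferences over the model.** Let $u=c\,\ell+v(\theta)$, with $v$ nonconstant on $\Theta$. The left side of (4) is $\xi(\mathcal Z)\nabla v(\theta)$, which has rank one as a function of $\xi$ at some $\theta$. By Lemma 8(ii) below, the right side has rank zero or at least two. So every such utility admits an environment with $\Phi=0<\mathrm B$. This includes $\ell-\tau\|\theta\|^2$ with $\tau>0$, and $-\|\theta-\theta_{\rm target}\|^2$, both used in the simulations of Zhu et al.

**Probabilities and scores.** Consider unpenalized logistic regression with an intercept $x_1=1$ and features that do not split. The predicted probability equals $y+e_1^\top\nabla\ell$. If users value this probability, the game is essentially zero-sum and $\mathrm B\le|\Phi|$ always holds.

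Suppose instead that they value the score $\pm\theta^\top x$. Apply (4) to the distribution that has features $x$ and draws the label from the model. This gives
$$\pm\lambda(\theta)^\top x=2+2\cosh(\theta^\top x)\qquad\text{for all }x\in\mathcal X,\ \theta\in\Theta.$$
The set $\mathcal X$ is linearly dependent, since it does not split. Hence the left sides are linearly dependent functions of $\theta$. The right sides are independent on the open set $\Theta$, because the vectors $0$ and $\pm x$, for $x\in\mathcal X$, are distinct. So (4) fails, and alignment gives no general guarantee.

**Decoupled learners.** For unpenalized regression with spanning features, the condition in Proposition 3 is necessary for Theorem 4. Suppose $\mathcal X\subset W_1\cup W_2$ splits, and take $u=\ell\cdot\mathbf 1\{x\in W_1\}$. The risk separates into two independent problems, so $\mathcal A(\mathcal D)$ also minimizes $u_{\mathcal D}$. Then $U(\eta)\le\pi(\eta,\theta^*)\le U(\eta^*)$, and $\mathrm B=0$ always. Yet $u$ does not have the form (2): equation (4) forces $\lambda=0$, and the two groups of features then force both $c=1$ and $c=0$.

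The centroid learner in the worked example of Zhu et al. also violates Assumption 2, since its Hessian does not depend on the data.

## 7 Conclusion

For learners with coupled parameters, alignment bounds the benefit of coordination across environments exactly when the utility is proportional or essentially zero-sum. In other games, zero alignment can hide the whole available gain, even with a well-conditioned loss.

Our classification lets both the actions and their costs vary. A restricted family, such as label changes alone, may admit a bound for more utilities. Classifying utilities for such families remains open.

## A Proofs

### A.1 Auxiliary results

Extend $\mathcal A$ to the open cone over $\mathcal P$ by setting $\mathcal A(s\mathcal D)=\mathcal A(\mathcal D)$ for $s>0$. For a given $\theta\in\Theta$, write
$$g_\nu=\nabla u_\nu(\theta),\qquad H_\nu=\nabla^2\ell_\nu(\theta),\qquad K_\theta=\{\xi:\nabla\ell_\xi(\theta)=0\}.$$
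Let $C_\theta\subset K_\theta$ be the preimage of $\theta$ in the cone. For $\mathcal D\in C_\theta$, put $\lambda_{\mathcal D}=H_{\mathcal D}^{-1}g_{\mathcal D}$.

By Assumption 1 and the implicit function theorem, $\mathcal A$ is the locally unique solution of the first-order condition. Hence $\mathcal A$ is smooth and $C_\theta$ is open in $K_\theta$. In particular, the Hessians in Assumption 2 span $\{H_\xi:\xi\in K_\theta\}$.

The derivative of $\mathcal A$ at $\mathcal D\in C_\theta$ in direction $\nu$ is
$$w_\nu=-H_{\mathcal D}^{-1}\nabla\ell_\nu(\theta).$$
This map has kernel $K_\theta$ and, by Assumption 2, is onto $\mathbb R^d$. So $\mathcal A$ is a submersion, and $\Theta$ is open and connected.

**Lemma 8.** *Fix $\theta\in\Theta$ and $\mathcal D\in C_\theta$, and let $\xi$ range over $K_\theta$.*

*(i) If a nonzero subspace $V$ satisfies $H_\xi V\subseteq H_{\mathcal D}V$ for all $\xi$, then $V=\mathbb R^d$.*

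*(ii) For $v\ne0$, the space $\{H_\xi v\}$ has dimension at least two.*

*(iii) The space $\{H_\xi\}$ has dimension at least three.*

*(iv) If $MH_\xi$ is symmetric for all $\xi$, then $M$ is a multiple of the identity.*

*Proof.* (i) Since $H_{\mathcal D}\succ0$, the subspace $V'=(H_{\mathcal D}V)^\perp$ is a complement of $V$. We have $v^\top H_\xi v'=0$ for $v\in V$ and $v'\in V'$. Assumption 2 gives $V'=0$.

(ii) Otherwise (i) applies to $V=\mathbb Rv$, contradicting $d\ge2$.

(iii) Otherwise the space is spanned by $H_{\mathcal D}$ and one more symmetric matrix. These are simultaneously diagonalizable by congruence, contradicting Assumption 2.

(iv) We have $MH_\xi=H_\xi M^\top$. Thus $M^\top=H_{\mathcal D}^{-1}(MH_{\mathcal D})$ is similar to a symmetric matrix. Let $b$ be a real eigenvalue of $M^\top$, with eigenspace $V$. Then $H_\xi V\subseteq\ker(M-bI)$ for all $\xi$. This kernel has the same dimension as $V$, so it equals $H_{\mathcal D}V$. Now apply (i). ∎

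The next lemma is the step that follows Osband's principle.

**Lemma 9.** *Let $v(z,\cdot)$ be smooth on $\Theta$. Suppose $\nabla v_\xi(\theta)=0$ for all $\theta\in\Theta$ and $\xi\in K_\theta$. Then $v$ is proportional.*

*Proof.* The map $\nu\mapsto\nabla\ell_\nu(\theta)$ is onto, with kernel $K_\theta$. So there is a unique matrix $M(\theta)$ with $\nabla v_\nu(\theta)=M(\theta)\nabla\ell_\nu(\theta)$ for all $\nu$. It is smooth, as one sees by locally choosing $d$ data points whose loss gradients form a basis.

Fix $\theta$ and $\xi\in K_\theta$, and differentiate this identity at $\theta$ with $\nu=\xi$. We get $\nabla^2v_\xi(\theta)=M(\theta)H_\xi$, which must be symmetric. By Lemma 8(iv), $M(\theta)=c(\theta)I$.

For general $\nu$, differentiation now gives $\nabla^2v_\nu=cH_\nu+\nabla\ell_\nu\,\nabla c^\top$. Hence $p\,\nabla c^\top$ is symmetric for every $p\in\mathbb R^d$. Since $d\ge2$, this forces $\nabla c=0$. As $\Theta$ is connected, $c$ is constant and $v-c\ell$ does not depend on $\theta$. ∎

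The following lemma is the main algebraic step.

**Lemma 10.** *Fix $\theta\in\Theta$. Suppose that*
$$H_\xi\lambda_{\mathcal D}\in\operatorname{span}\{g_{\mathcal D},g_\xi\}\qquad\text{for all }\mathcal D\in C_\theta,\ \xi\in K_\theta.\tag{5}$$
*Then there is a vector $\lambda$ with $g_\xi=H_\xi\lambda$ for all $\xi\in K_\theta$.*

*Proof.* Suppose there is none. Then the space $R=\{g_\xi:\xi\in K_\theta\}$ is nonzero. Let $r=\dim R$.

*Step 1: one distribution.* Take $\mathcal D\in C_\theta$ with $g_{\mathcal D}\ne0$, and let $P$ be the orthogonal projection onto $g_{\mathcal D}^\perp$. By (5), $PH_\xi\lambda_{\mathcal D}$ is a multiple of $Pg_\xi$ for every $\xi$. So $Pg_\xi\mapsto PH_\xi\lambda_{\mathcal D}$ is a well-defined linear map on $PR$ that sends every vector to a multiple of itself. It is therefore multiplication by a scalar $b$. Lemma 8(ii), applied to $\lambda_{\mathcal D}\neq0$, gives $b\ne0$.

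With $\mu_{\mathcal D}=\lambda_{\mathcal D}/b$, we obtain
$$g_\xi=H_\xi\mu_{\mathcal D}+s_{\mathcal D}(\xi)\,g_{\mathcal D}\tag{6}$$
for a linear functional $s_{\mathcal D}$ on $K_\theta$. By our supposition, $s_{\mathcal D}\ne0$. Also $H_\xi\mu_{\mathcal D}\in R$ for all $\xi$, so $r\ge2$ by Lemma 8(ii).

*Step 2: several distributions.* The set $\{g_{\mathcal D}:\mathcal D\in C_\theta\}$ is open in $R$. Choose $r+2$ elements of $C_\theta$ whose gradients $g_0,\dots,g_{r+1}$ have the property that any $r$ are independent. Let $\mu_i$ and $s_i$ be the corresponding terms in (6), and put $\delta_i=\mu_i-\mu_0$. Subtracting gives
$$H_\xi\delta_i=s_0(\xi)g_0-s_i(\xi)g_i,\qquad i=1,\dots,r+1.\tag{7}$$
Since $s_0\ne0$ and $g_0,g_i$ are independent, $\delta_i\ne0$. By Lemma 8(ii), $s_i$ is not a multiple of $s_0$. So no $s_i$ with $i\ge1$ vanishes identically on $\ker s_0$. We can therefore choose $\zeta\in\ker s_0$ with $s_i(\zeta)\ne0$ for all $i\ge1$.

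*Step 3: full rank.* Let $V$ be the span of the $\delta_i$. By (7), $H_\zeta V=R$, so $\dim V\ge r$. Also by (7), $H_\xi V\subseteq R$ for all $\xi$. Since $H_{\mathcal D}$ is invertible, it follows that $H_{\mathcal D}V=R$. Lemma 8(i) now gives $V=R=\mathbb R^d$. In particular, $r=d$ and $H_\zeta$ is invertible.

*Step 4: contradiction.* For $\xi\in\ker s_0$, equation (7) gives
$$H_\xi H_\zeta^{-1}g_i=\frac{s_i(\xi)}{s_i(\zeta)}\,g_i,\qquad i=1,\dots,d+1.$$
A $d\times d$ matrix with $d+1$ eigenvectors, any $d$ of them independent, is a multiple of the identity. So $H_\xi\in\mathbb RH_\zeta$ for all $\xi$ in the hyperplane $\ker s_0$. Then $\{H_\xi:\xi\in K_\theta\}$ has dimension at most two, contradicting Lemma 8(iii). ∎

**Perturbing a distribution.** Fix $\mathcal D\in\mathcal P$, with $\theta=\mathcal A(\mathcal D)$, and a signed measure $\nu$. For small $s$, define
$$\theta_s=\mathcal A(\mathcal D+s\nu),\qquad f(s)=u_{\mathcal D}(\theta_s),\qquad j(s)=u_\nu(\theta_s).$$
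Write $w=w_\nu$. Differentiating $\nabla\ell_{\mathcal D}(\theta_s)+s\nabla\ell_\nu(\theta_s)=0$ twice at $s=0$ gives
$$H_{\mathcal D}\ddot\theta_0+\nabla^3\ell_{\mathcal D}(\theta)[w,w]+2H_\nu w=0.$$
Therefore
$$f'(0)=g_{\mathcal D}^\top w,\qquad j'(0)=g_\nu^\top w,\qquad f''(0)=Q_{\mathcal D}(w)-2w^\top H_\nu\lambda_{\mathcal D},\tag{8}$$
where $Q_{\mathcal D}(w)=w^\top\nabla^2u_{\mathcal D}(\theta)w-\nabla^3\ell_{\mathcal D}(\theta)[\lambda_{\mathcal D},w,w]$ depends on $\nu$ only through $w$.

To *center* $\nu$ is to replace it by $\nu-\nu(\mathcal Z)\mathcal D$, which has total mass zero. Centering preserves $w$. If $g_{\mathcal D}^\top w=0$, it also preserves all three quantities in (8), because $H_{\mathcal D}\lambda_{\mathcal D}=g_{\mathcal D}$.

**Lemma 11.** *Let $\nu(\mathcal Z)=0$. For all small $t>0$, the environment*
$$\mathcal D_\eta=\mathcal D+\eta t\nu,\qquad k(\eta)=\eta\Big(t\max_{0\le s\le t}j(s)+t^3\Big),\qquad\eta\in[0,1],$$
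*is simple and has the following properties.*

*(i) If $f'(0)=0$ and $f''(0)>2|j'(0)|$, then $\Phi=0$ and $\mathrm B>0$.*

*(ii) If $f'(0)=1$, then $\Phi=-t$ and $\mathrm B=t+O(t^2)$.*

*Proof.* The learner can produce only the models $\theta_s$ with $0\le s\le t$. Against these,
$$\pi(1,\theta_s)-\pi(0,\theta_s)=tj(s)-k(1)\le-t^3.$$
So the environment is simple and $\mathcal D^*=\mathcal D$. Directly from the definitions,
$$\Phi=-\eta^\sharp t f'(0),\qquad U(\eta)=f(\eta t)+\eta t\,j(\eta t)-\eta k(1).$$
In case (i), $\Phi=0$ and
$$\mathrm B\ge U(1)-U(0)\ge\big(\tfrac12f''(0)-|j'(0)|\big)t^2-O(t^3)>0.$$
In case (ii), $U'(\eta)=t+O(t^2)$ uniformly on $[0,1]$. Hence $\eta^\sharp=1$, and both claims follow. ∎

Finally, suppose $u$ has the form (2), with $c$ of either sign. Then $f(s)+sj(s)=u_{\mathcal D+s\nu}(\theta_s)$ equals $c\,\ell_{\mathcal D+s\nu}(\theta_s)$ plus an affine function of $s$. By the first-order condition, the derivative of $\ell_{\mathcal D+s\nu}(\theta_s)$ is $\ell_\nu(\theta_s)$. Hence
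$$\frac{d^2}{ds^2}\Big|_{s=0}u_{\mathcal D+s\nu}(\theta_s)=f''(0)+2j'(0)=-c\,w^\top H_{\mathcal D}w.\tag{9}$$

### A.2 Proof of Proposition 3

Up to a function of $z$, the loss is $\psi(\theta^\top x)-y\theta^\top x+\frac\rho2\|\theta\|^2$, with $\psi''>0$ and $\rho\ge0$. In the logistic case $\mathcal Y=\{0,1\}$. A set that does not split spans $\mathbb R^d$. So for every distribution with full support, the risk is coercive and has a positive definite Hessian. With the implicit function theorem, this gives Assumption 1.

The measure $\delta_{(x,y)}-\delta_{(x,y')}$ has loss gradient $(y'-y)x$ and zero Hessian. These gradients span $\mathbb R^d$. Adding a suitable combination of such measures to $\delta_{(x,y)}$ therefore gives an element of $K_\theta$ with Hessian $\psi''(\theta^\top x)xx^\top+\rho I$.

If $\rho=0$ or $0\in\mathcal X$, it follows that each $xx^\top$ lies in $\{H_\xi:\xi\in K_\theta\}$. A decomposition violating Assumption 2 would then give $\mathcal X\subset V^\perp\cup V'^\perp$, so $\mathcal X$ would split. ∎

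### A.3 Proof of Theorem 4

**(a) implies (b).** Let $u$ be essentially zero-sum. By (4), $\Phi=\lambda(\theta^*)^\top\nabla\ell_{\mathcal D^\sharp}(\theta^*)$. Since $\nabla\ell_{\mathcal D^\sharp}(\theta^\sharp)=0$, equation (2) gives
$$\pi(\eta^\sharp,\theta^*)-U(\eta^\sharp)=c\big[\ell_{\mathcal D^\sharp}(\theta^*)-\ell_{\mathcal D^\sharp}(\theta^\sharp)\big]+\Phi.$$
Together with $U(\eta^*)=\pi(\eta^*,\theta^*)$, this proves (3), and hence $\mathrm B\le-\Phi$.

It remains to treat proportional $u$ with $c<0$. Here $\mathcal A(\mathcal D_\eta)$ maximizes $\pi(\eta,\cdot)$ over $\Theta$. For every $\eta$,
$$\pi(\eta,\theta^\sharp)\le U(\eta)\le U(\eta^\sharp)=\pi(\eta^\sharp,\theta^\sharp).$$
So $\eta^\sharp$ is a selfish equilibrium. By uniqueness, $\mathrm B=0$.

**(b) implies (c).** This is immediate.

**(c) implies (a).** We first establish (5). Its validity is unchanged by rescaling $\mathcal D$, so take $\mathcal D\in\mathcal P$, with $\theta=\mathcal A(\mathcal D)$. Let $\xi\in K_\theta$, and let $w$ be orthogonal to both $g_{\mathcal D}$ and $g_\xi$.

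Choose $\nu$ with $w_\nu=w$, and consider the directions $\nu+b\xi$ for $b\in\mathbb R$. By (8), they all have $f'(0)=0$ and the same value of $j'(0)$. The value $f''(0)$ is affine in $b$, with slope $-2w^\top H_\xi\lambda_{\mathcal D}$. If this slope were nonzero, some $b$ would give $f''(0)>2|j'(0)|$. After centering, Lemma 11(i) would then contradict (c). So $w^\top H_\xi\lambda_{\mathcal D}=0$ for every such $w$, which is (5).

By Lemma 10, for each $\theta\in\Theta$ there is $\lambda(\theta)$ with $g_\xi=H_\xi\lambda(\theta)$ on $K_\theta$. The composition $\lambda(\mathcal A(\mathcal D))=\lambda_{\mathcal D}$ is smooth in $\mathcal D$, and $\mathcal A$ is a submersion, so $\lambda$ is smooth. Put $v=u-\lambda^\top\nabla\ell$. For $\xi\in K_\theta$,
$$\nabla v_\xi(\theta)=g_\xi-H_\xi\lambda(\theta)=0.$$
By Lemma 9, $v$ is proportional. Thus (2) holds for some $c\in\mathbb R$.

We must exclude the case where $c<0$ and $\lambda(\theta)\ne0$ for some $\theta$. Take $\mathcal D\in\mathcal P$ with $\mathcal A(\mathcal D)=\theta$. By Lemma 8(ii), some $g_\xi=H_\xi\lambda(\theta)$ is not a multiple of $g_{\mathcal D}$. Choose $w\perp g_{\mathcal D}$ with $g_\xi^\top w\ne0$, and choose $\nu$ with $w_\nu=w$. Add a multiple of $\xi$ to $\nu$ so that $g_\nu^\top w=0$, and center the result.

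Now $f'(0)=j'(0)=0$, while (9) gives $f''(0)=-c\,w^\top H_{\mathcal D}w>0$. Lemma 11(i) again contradicts (c). ∎

### A.4 Proof of Corollary 1

If $u$ is essentially zero-sum, then $J(\mathcal D)=c\min_\theta\ell_{\mathcal D}(\theta)+\mathbb E_{\mathcal D}[a]$ is concave.

Conversely, suppose $J$ is concave. Then $U$ is concave in every simple environment, and
$$\mathrm B\le\eta^\sharp U'(0)=\pi(\eta^\sharp,\theta^*)-\pi(0,\theta^*)-\Phi\le-\Phi.$$
So (c) holds in Theorem 4, and hence so does (a). Equation (9) rules out $c<0$.

Finally, $J$ is affine on each set $C_\theta\cap\mathcal P$. This set contains a segment, because $\dim K_\theta\ge3$ by Lemma 8(iii). So $J$ is not strictly concave. ∎

### A.5 Proof of Theorem 5

If $u$ is proportional, then $\nabla u_{\mathcal D^*}(\theta^*)=0$. So $\Phi=0$, and Theorem 4 gives $\mathrm B=0$.

Otherwise, by Lemma 9 and the openness of $C_\theta$ in $K_\theta$, some $\mathcal D\in\mathcal P$ has $g_{\mathcal D}\ne0$ at $\theta=\mathcal A(\mathcal D)$. Choose a centered $\nu$ with $g_{\mathcal D}^\top w_\nu=1$, and let $t\to0$ in Lemma 11(ii). ∎

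### A.6 Proof of Proposition 6

Let $u$ be proportional. For $\alpha<1$, let $\theta$ be the trained model and $H$ the Hessian of the mixture's risk. As in Proposition 6 of Zhu et al., implicit differentiation gives
$$\frac{dU_\alpha}{d\alpha}=-\frac{c}{1-\alpha}\,\nabla\ell_{\mathcal D_h}(\theta)^\top H^{-1}\nabla\ell_{\mathcal D_h}(\theta).$$
This never changes sign.

Otherwise, take $\mathcal D$ with $g_{\mathcal D}\ne0$ as in A.5. By Lemma 8(ii), there are $\xi\in K_\theta$ and $w\perp g_{\mathcal D}$ with $w^\top H_\xi\lambda_{\mathcal D}\ne0$. Start from a direction with $w_\nu=w$, add a suitable multiple of $\xi$, and center. By (8), this gives a direction $\nu_1$ with $f'(0)=0$ and $f''(0)=-2$. Also choose a centered $\nu_2$ with $g_{\mathcal D}^\top w_{\nu_2}=1$.

Set $\mathcal D_h=\mathcal D$ and $\mathcal D_0=\mathcal D+t\nu_1+bt^2\nu_2$, with $b\in[0,2]$. Writing $s=1-\alpha$, Taylor's theorem gives
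$$t^{-2}(U_\alpha-U_1)\longrightarrow bs-s^2\qquad\text{as }t\to0,$$
in $C^2[0,1]$ and uniformly in $b$. For small $t$, the function $U_\alpha$ is therefore strictly concave for every $b$. Its derivative in $s$ at $s=1-\alpha_0$ is negative when $b=0$ and positive when $b=2$. Some intermediate $b$ makes it zero. ∎

### A.7 Proof of the upper bound in Theorem 7

Put $g=\nabla u_{\mathcal D^*}(\theta^*)$, $\Delta=\theta^\sharp-\theta^*$ and $W(\theta)=\max_\eta\pi(\eta,\theta)$. Then $\mathrm B\le W(\theta^\sharp)-W(\theta^*)$.

Let $\theta_i=\theta^*+\frac in\Delta$ and $\mathcal D_i=\mathcal D_{\eta(\theta_i)}$. By optimality of the best responses and Assumption 3,
$$\begin{aligned}W(\theta_i)-W(\theta_{i-1})&\le u_{\mathcal D_i}(\theta_i)-u_{\mathcal D_i}(\theta_{i-1})\le\tfrac1n\nabla u_{\mathcal D_i}(\theta_{i-1})^\top\Delta\\&\le\tfrac1n\Big(g^\top\Delta-m\tfrac{i-1}n\|\Delta\|^2+\epsilon\beta\tfrac in\|\Delta\|^2\Big).\end{aligned}$$
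The last step replaces $\mathcal D_i$ by $\mathcal D^*$ using the Wasserstein bound, and then uses strong concavity. Summing over $i$ and letting $n\to\infty$ gives
$$\mathrm B\le g^\top\Delta-\tfrac12(m-\epsilon\beta)\|\Delta\|^2\le G.\tag{10}$$

We may assume $\Delta\neq0$. Let $H=\nabla^2\ell_{\mathcal D^*}(\theta^*)$, and let $\bar H$ be the average of $\nabla^2\ell_{\mathcal D^\sharp}$ along the segment from $\theta^*$ to $\theta^\sharp$. Then $\nabla\ell_{\mathcal D^\sharp}(\theta^*)=-\bar H\Delta$. With $w=H^{-1}\bar H\Delta$, we have
$$\Phi=-g^\top w,\qquad\|w\|\ge\|\Delta\|/\kappa.$$

If a symmetric matrix $S$ has spectrum in $[\gamma,\kappa\gamma]$, then $(S-\gamma I)(\kappa\gamma I-S)\succeq0$. This gives the Kantorovich inequality
$$(\kappa+1)\gamma\,v^\top Sv\ge\|Sv\|^2+\kappa\gamma^2\|v\|^2\ge2\sqrt\kappa\,\gamma\|Sv\|\|v\|.$$
So $S$ turns any vector through an angle of at most $\varphi$, where $\cos\varphi=2\sqrt\kappa/(\kappa+1)$. Since $Hw=\bar H\Delta$, the angle between $w$ and $\Delta$ is at most $2\varphi$.

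Note that $\omega(\kappa)=\sin^2\min\{2\varphi,\pi/2\}$. Writing $\Delta=bw+\Delta_\perp$ with $\Delta_\perp\perp w$, we get $|b|\le\kappa$ and $\|\Delta_\perp\|\le\sqrt{\omega(\kappa)}\,\|\Delta\|$. Substituting in (10),
$$\mathrm B\le\kappa|\Phi|+\sqrt{\omega(\kappa)}\,\|g\|\|\Delta\|-\tfrac12(m-\epsilon\beta)\|\Delta\|^2\le\kappa|\Phi|+\omega(\kappa)G.$$
This proves the upper bound. ∎

## B Example attaining the bound in Theorem 7

We may assume $\kappa\le3+2\sqrt2$, since an example at the threshold also serves for larger $\kappa$. Take
$$\ell((x,y),\theta)=\tfrac12(\theta^\top x-y)^2+\tfrac12\|\theta\|^2,$$
and define
$$p=\frac{2\sqrt\kappa}{\kappa+1},\qquad q=\frac{\kappa-1}{\kappa+1},\qquad x_\pm=\sqrt q\,(\sqrt\kappa,\pm1),\qquad e_\pm=(p,\pm q).$$
Then $p^2+q^2=1$ and $\|x_\pm\|^2=\kappa-1$. The Hessians $S_\pm=I+x_\pm x_\pm^\top$ have eigenvalues $1$ and $\kappa$. Since $x_+^\top e_-=x_-^\top e_+=\sqrt q$, we have
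$$S_+e_-=S_-e_+=(\sqrt\kappa,0).\tag{11}$$

Training on the single point $z_\pm=(x_\pm,y_\pm)$ gives the model $\theta_\pm=y_\pm x_\pm/\kappa$. The vectors $x_\pm$ are independent, so we can choose the labels to make $\theta_+-\theta_-=2pq\,e_-$. Set $n=(q,-p)$ and $\theta_{\rm target}=\theta_-+n$.

Every user holds $z_-$ and may report $z_+$ instead at cost $\delta$. The utility $-\|\theta-\theta_{\rm target}\|^2$ does not depend on the report, so truthful reporting is strictly better against every model. The environment is therefore simple, and Assumption 3 holds with $m=2$ and $\epsilon=\beta=0$. We have $\theta^*=\theta_-$, the utility gradient there is $2n$, and $G=1$.

By (11) and $n\perp e_+$,
$$\Phi=-\eta^\sharp(2n)^\top S_-^{-1}S_+(2pq\,e_-)=-4pq\,\eta^\sharp\,n^\top e_+=0.$$
Finally, $n^\top e_-=2pq$, so
$$\mathrm B\ge U(1)-U(0)=1-\|2pq\,e_--n\|^2-\delta=4p^2q^2-\delta=\omega(\kappa)-\delta.$$
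This completes the proof of Theorem 7. ∎
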